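# NONLINEAR HAWKES PROCESSES CAN BE POISSON CLUSTER PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Hawkes process is a Poisson cluster process, and this property is generally thought to be lost when the rate function is nonlinear. We show that it survives for an infinite-dimensional class of convex rate functions, provided that the baseline rate is small. For the exponential kernel, the class contains every twice continuously differentiable convex rate function with positive initial slope and nonincreasing second derivative that satisfies the usual stability condition. For kernels comparable to an exponential, we prove the result under weak excitation and a decay condition on the second derivative. The clusters have an explicit density and can be simulated event by event. In the opposite direction, these convex processes have no cluster representation when the baseline is large, and concave nonlinear processes with the same kernels have none when it is small. Only affine rate functions admit a cluster representation for every kernel.

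*Keywords:* Edge effect; infinite divisibility; nonlinear Hawkes process; perfect simulation; Poisson cluster process; Ursell function

2020 Mathematics Subject Classification: Primary 60G55; Secondary 60E07, 68U20

## 1. Introduction

Much of the theory of the linear Hawkes process [7] rests on the theorem of Hawkes and Oakes [8] that it is a *Poisson cluster process*. This means that immigrants arrive according to a Poisson process, and each immigrant starts a cluster that is independent of everything else. This paper asks whether the same can be true of the nonlinear processes of Brémaud and Massoulié [3].

**Definition 1.** (*Nonlinear Hawkes process.*) Let $h\colon[0,\infty)\to[0,\infty)$ be integrable and let $\varphi\colon[0,\infty)\to(0,\infty)$ be Lipschitz. A Hawkes process with *kernel* $h$ and *rate function* $\varphi$ is a point process $X$ with conditional intensity
$$\lambda(t)=\varphi(Y_X(t)),\qquad Y_X(t)=\sum_{s\in X,\ s<t}h(t-s).$$
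We call $\mu=\varphi(0)$ the *baseline* and write $\psi=\varphi-\mu$.

Møller and Rasmussen [10] build their perfect simulation algorithm on the cluster representation. In their Section 6, they name the nonlinear case as a desirable extension, and state as the obstacle that such processes are not Poisson cluster processes. Graham [6] records that no counterpart of the representation is known. Work on nonlinear processes has instead used Poisson embedding [3], domination and renewal times [4], [13], and Kalikow decompositions [12]. The cluster representation in [9] retains linear excitation.

There is a good reason to expect a negative answer. If $\psi$ is nonlinear, the effect of two families of events is not the sum of their separate effects, so the families cannot evolve independently under the original dynamics. However, a cluster is free to follow other dynamics. All that matters is that the superposition, with the cluster labels forgotten, has intensity $\varphi(Y_X)$.

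We show that such dynamics exist for a large class of convex $\psi$ when $\mu$ is small (Theorem 1). For the exponential kernel, the excitation may be arbitrarily close to critical. For other kernels comparable to an exponential, we assume that it is weak. To our knowledge, these are the first Poisson cluster representations of genuinely nonlinear Hawkes processes. The baseline cannot be large, and at small baselines convexity cannot be replaced by concavity (Theorem 2). Some restriction on the kernel is also necessary (Theorem 3).

There is only one candidate for the cluster density, namely the Ursell function of the likelihood; see [5, Chapter 5] and [14, Chapter 4]. It is an alternating sum over set partitions, and the difficulty is to prove that it is nonnegative at every finite configuration. In the linear case the sum collapses to a product. Here we derive a quadratic recursion and show that splitting a configuration between two clusters is costly. The idea is related to the classical fact that log-convex distributions on the nonnegative integers are infinitely divisible [15]. Petrillo [11] answers a question of a similar kind by determining which linear Hawkes processes are Cox processes.

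Section 2 fixes the assumptions and gives examples. Section 3 states the representation, reduces it to the positivity of the candidate density, and describes how to simulate the clusters. Positivity is proved in Section 4. The negative results are in Section 5, and Section 6 lists open problems.

## 2. Preliminaries and examples

### 2.1. Assumptions and the process started empty

Except in Theorem 3, we assume that $\psi$ is nondecreasing with Lipschitz constant $\alpha$, that
$$\nu:=\alpha\int_0^\infty h(t)\,dt<1,\tag{1}$$
and that, for some positive constants $c_h$ and $C_h$,
$$c_he^{-t}\le h(t)\le C_he^{-t},\qquad t\ge0.\tag{2}$$
Other exponential rates reduce to (2) by a change of time unit.

By [3, Theorem 1], condition (1) gives a stationary version $X$, unique in law among those with finite mean intensity. Its mean intensity satisfies $\bar\lambda\le\mu/(1-\nu)$. It can be constructed from a unit-rate Poisson process on $\mathbb R\times(0,\infty)$ by retaining the points below the graph of $\lambda$.

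Let $X^s$ be the process obtained from the same Poisson process when started at time $s$ with no past. Its intensity is $\lambda^s$, with $\lambda^s=0$ before $s$. Fix $\vartheta>0$ such that $\alpha\int e^{\vartheta t}h(t)\,dt\le1$.

**Lemma 1.** *We have $\mathrm E|\lambda(t)-\lambda^s(t)|\le\bar\lambda\min\{1,e^{-\vartheta(t-s)}\}$.*

*Proof.* Take $s=0$ and call the left-hand side $d(t)$. Monotonicity gives $X^0\subseteq X$, so $d\le\bar\lambda$. For $t\ge0$ we have $d(t)\le\alpha\int_0^\infty h(u)d(t-u)\,du$. The bounded function $(d(t)-\bar\lambda e^{-\vartheta t})^+$ vanishes for $t<0$ and satisfies the same inequality. Its supremum is thus at most $\nu$ times itself, and so is zero. ∎

### 2.2. Functions of finite configurations

We write $x$ and $\xi$ for finite subsets of $\mathbb R$. Integration $dx$ means summation over the number of points and Lebesgue integration over their ordered positions, with mass one at $\emptyset$. The convolution
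$$(f*f')(x)=\sum_{\xi\subseteq x}f(\xi)f'(x\setminus\xi)$$
is commutative and associative, with unit $\mathbf 1_\emptyset$. Every $f$ with $f(\emptyset)=1$ has a convolution inverse $f^{-1}$.

For $T\le\infty$ and $x\subset(-\infty,T]$, put
$$j_T(x)=\prod_{t\in x}\varphi(Y_x(t))\,\exp\Big(-\int_{-\infty}^T\psi(Y_x(s))\,ds\Big).$$
The usual likelihood formula says that $X^0\cap[0,T]$ has density $e^{-\mu T}j_T$. The *Ursell function* $k_T$ is the convolution logarithm of $j_T$. Thus $k_T(\emptyset)=0$ and, summing over partitions $\pi$ of $x\ne\emptyset$,
$$k_T(x)=\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\prod_{\xi\in\pi}j_T(\xi),\qquad j_T(x)=\sum_\pi\prod_{\xi\in\pi}k_T(\xi).\tag{3}$$
We write $j=j_\infty$ and $k=k_\infty$. Both are translation invariant.

We use the following facts from [5, Sections 5.5 and 10.2]. A point process is infinitely divisible if and only if it is the superposition of a Poisson process of configurations. In particular, every Poisson cluster process is infinitely divisible. Infinite divisibility is preserved by weak limits. If $X^0\cap[0,T]$ is infinitely divisible, then $k_T$ is the intensity of its Poisson process of configurations, so $k_T\ge0$ almost everywhere.

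### 2.3. Examples

**Example 1.** (*Linear process.*) If $\psi(y)=\alpha y$ and $x=\{t_1<\dots<t_n\}$, then
$$k(x)=\mu e^{-n\nu}\prod_{i=2}^n\alpha Y_x(t_i).$$
This is the intensity of the Hawkes–Oakes clusters.

**Example 2.** (*Exponential kernel.*) Let $h(t)=e^{-t}$ and
$$\varphi(y)=\mu+ay-\gamma(1-e^{-y}),\qquad 0<a<1,\quad 0<a-\gamma<1.$$
Fix $a$ and $\gamma$. Theorems 1 and 2 show that, for all sufficiently small $\mu$, the process is a Poisson cluster process if and only if $\gamma\ge0$. The linear process lies on the boundary between the two cases.

**Example 3.** (*Several time scales.*) Any finite sum of decaying exponentials with positive coefficients satisfies (2) in a suitable time unit. Theorem 1(b) applies to such a kernel with the softplus nonlinearity $\psi_0(y)=\log((1+e^y)/2)$.

## 3. The cluster representation

**Theorem 1.** *Let $\psi_0\in C^2[0,\infty)$ satisfy*
$$\psi_0(0)=0,\qquad\psi_0'(0)>0,\qquad\psi_0''\ge0,\qquad\psi_0''(0)>0.$$
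*The stationary Hawkes process is a Poisson cluster process in each of the following cases.*

(a) *$h(t)=e^{-t}$, $\psi_0''$ is nonincreasing, $\psi_0'(\infty)<1$, and $\varphi=\mu+\psi_0$ with $0<\mu\le\mu_0$. Here $\mu_0>0$ depends only on $\psi_0$.*

(b) *$h$ satisfies (2), $\psi_0''(y)=O(y^{-p})$ for some $p>2$, and $\varphi=\mu+\varepsilon\psi_0$ with $0<\varepsilon\le\varepsilon_0$ and $0<\mu\le\varepsilon_0\varepsilon$. Here $\varepsilon_0>0$ depends only on $h$ and $\psi_0$.*

*In both cases $k(x)>0$ for every $x\neq\emptyset$, and the clusters are those of Proposition 1.*

The positivity of $k$ is proved in Section 4. The rest of the theorem follows from the next proposition.

**Proposition 1.** *Suppose that $k\ge0$. Then $x\mapsto k(\{0\}\cup x)/\mu$ is a probability density on the finite subsets of $(0,\infty)$. Let $\mathcal C$ consist of $0$ together with a configuration having this density.*

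*The process $X$ is distributed as the union of independent copies of $\mathcal C$, translated to the points of a Poisson process of rate $\mu$ on $\mathbb R$. Keeping only the immigrants in $[s,\infty)$ gives the law of $X^s$. Moreover,*
$$\mathrm E\,\#\mathcal C\le\frac1{1-\nu},\qquad \mathrm P(\max\mathcal C>t)\le\frac{e^{-\vartheta t}}{1-\nu}.\tag{4}$$

*Proof.* Put $\Phi_T=\int_T^\infty\psi(Y_{X^0\cap[0,T]}(u))\,du$. By (2), $\mathrm E\Phi_T$ is bounded in $T$, so $\mathrm Ee^{-\Phi_T}$ is bounded away from zero. For measurable $z\colon\mathbb R\to[0,1]$, write $z^x=\prod_{t\in x}z(t)$. The likelihood formula, (3), and Tonelli's theorem give
$$e^{\mu T}\,\mathrm E\big[z^{X^0\cap[0,T]}e^{-\Phi_T}\big]=\int_{x\subset[0,T]}z^xj(x)\,dx=\exp\int_{x\subset[0,T]}z^xk(x)\,dx.\tag{5}$$
With $z=1$, translation invariance turns this into
$$\int_{x\subset(0,\infty)}\big(T-\max(\{0\}\cup x)\big)^+\,k(\{0\}\cup x)\,dx=\mu T+O(1).$$
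Dividing by $T$ and using monotone convergence proves the first assertion.

Now let $z=1$ outside $[0,s]$, and divide (5) by its value at $z=1$. For $T>s$ we get
$$\frac{\mathrm E[z^{X^0}e^{-\Phi_T}]}{\mathrm Ee^{-\Phi_T}}=\exp\int_{x\subset[0,T]}(z^x-1)k(x)\,dx.$$
Define $\Phi_T^s$ as $\Phi_T$, but with $X^s$ in place of $X^0$. It is independent of $z^{X^0}$. By Lemma 1,
$$\mathrm E|\Phi_T-\Phi_T^s|\le\alpha C_h\int_0^Te^{-(T-t)}\,\mathrm E|\lambda^0(t)-\lambda^s(t)|\,dt\longrightarrow0.$$
Letting $T\to\infty$ therefore yields
$$\mathrm Ez^{X^0}=\exp\int_{x\subset[0,\infty)}(z^x-1)k(x)\,dx.$$
This is the generating functional of the asserted cluster process. The result for $X^s$ follows by translation. The result for $X$ follows on letting $s\to-\infty$, by Lemma 1.

Comparing mean intensities gives $\mu\,\mathrm E\#\mathcal C=\bar\lambda$. For almost every $t\ge0$ it also gives
$$\mu\,\mathrm E\#(\mathcal C\cap(t,\infty))=\bar\lambda-\mathrm E\lambda^0(t).$$
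Lemma 1 and right-continuity now imply (4). ∎

**Remark 1.** Under the assumptions of Theorem 1, edge effects have the same form as in the linear case. On $[0,\infty)$, the stationary process is distributed as $X^0$ plus an *independent* finite point process. If $F$ is the distribution function of $\max\mathcal C$, this extra process has no point after $t\geq 0$ with probability $\exp(-\mu\int_t^\infty(1-F(u))\,du)$.

The clusters can be generated one event at a time.

**Algorithm 1.** (*Simulation of a cluster.*) Start with $x=\{0\}$.

1. Put $s=\max x$ and draw $U$ uniformly on $(0,1)$.
2. If $Uk_s(x)\le k(x)$, return $x$.
3. Otherwise, add to $x$ the smallest $t>s$ with $k_t(x)=Uk_s(x)$, and go to step 1.

**Proposition 2.** *If $k\ge0$, Algorithm 1 stops almost surely and its output is distributed as $\mathcal C$.*

*Proof.* By Proposition 1 and Section 2.2, $k_t$ is the intensity of the clusters cut off at time $t$. Hence
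$$k_t(x)=\int_{\xi\subset(t,\infty)}k(x\cup\xi)\,d\xi$$
for almost every $(x,t)$. By translation invariance and continuity in $t$, this holds for almost every $x$ with first point $0$ and all $t\ge\max x$. So $k_t(x)/k_s(x)$ is the conditional probability that a cluster whose first events are $x$ has no further event by time $t$. The algorithm samples this law by inversion, and $\mathcal C$ is finite. ∎

**Remark 2.** The scheme of [10, Algorithms 2 and 3] now applies. The bound (4) supplies an integrable dominating intensity for the immigrants whose clusters reach time $0$. The quantities
$$\mathrm P(\#\mathcal C\le n,\ \max\mathcal C\le t)\quad\text{and}\quad1-\mathrm P(\#\mathcal C\le n,\ \max\mathcal C>t)$$
are finite sums of explicit integrals, and converge to $F(t)$ from below and above. We make no claim of efficiency, since evaluating (3) is expensive for large clusters.

## 4. The density of a cluster

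### 4.1. A recursion for $k$

A *history* is a finite combination $v=\sum_iv_i\delta_{u_i}$ with weights $v_i\ge0$ and ages $u_i\ge0$. Its *mass* and its *field* are
$$|v|=\sum_iv_ie^{-u_i},\qquad v(s)=\sum_iv_ih(u_i+s),\quad s\ge0.$$
By (2), $c_h|v|e^{-s}\le v(s)\le C_h|v|e^{-s}$. Let $v^t$ be $v$ with all ages increased by $t$, so that $|v^t|=e^{-t}|v|$. Let $\iota=\delta_0$ be the history of a single new event. Define
$$g(v)=\varphi(v(0))e^{-\Theta(v)},\qquad\Theta(v)=\int_0^\infty\big[\psi(v(s)+h(s))-\psi(v(s))\big]\,ds.\tag{6}$$
Appending a last event to a configuration multiplies $j$ by the value of $g$ at the current history.

For any positive function $g$ on histories, and for $x\subset[0,\infty)$, put
$$J_v(x)=\prod_{t\in x}g\Big(v^t+\sum_{s\in x,\ s<t}\iota^{\,t-s}\Big),\qquad K_v=J_v*J_0^{-1},\qquad\bar K_v=K_v-\mathbf 1_\emptyset.$$
Write $m=g(0)$. For $x\subset(0,\infty)$, write $x^+=\{0\}\cup x$.

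**Proposition 3.** *If $x\subset[t,\infty)$, then $K_v(x)=K_{v^t}(x-t)$. If $x\subset(0,\infty)$, then*
$$K_v(x^+)=g(v)K_{v+\iota}(x)-m\,(K_v*K_\iota)(x).\tag{7}$$
*When $g$ is given by (6), we have $k(x^+)=mK_\iota(x)$.*

*Proof.* The first identity holds for $J_v$, and hence for $K_v$. The operation $\mathcal Df(x)=f(x^+)$ obeys the product rule for $*$, and $\mathcal DJ_v=g(v)J_{v+\iota}$. The quotient rule gives (7). In the case (6) we have $J_0=j$, so $\mathcal Dk=\mathcal Dj*j^{-1}=mK_\iota$. ∎

### 4.2. Monotonicity properties and positivity

Let $\partial_w$ denote the derivative at $s=0$ along the line $s\mapsto v+sw$, $s\geq0$.

**Proposition 4.** *For every $c\in(0,1]$ there is an $m_0>0$ with the following property. Suppose that $g$ is continuously differentiable along such lines, that $0<m\le m_0$, and that $G=g-m$ satisfies*
$$c|w|\le\partial_wG(v)\le|w|,\tag{8}$$
$$G(v+w)-G(v)-G(w)\ge c\,(|v|\wedge1)(|w|\wedge1)\tag{9}$$
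*for all histories $v,w$. Then $K_v(x)>0$ for all $v\ne0$ and all finite $x\subset[0,\infty)$.*

To control the negative term in (7), we compare $K_v*K_w$ with $K_{v+w}$. Condition (9) gives room to spare when both masses are appreciable. When one mass is tiny, errors could accumulate during a long burst of events. We prevent this by keeping track of the sensitivity
$$\ell(y,x)=\sum_{i=1}^n\frac1{y+e^{t_1}+\dots+e^{t_i}},\qquad x=\{t_1<\dots<t_n\}\subset[0,\infty),\quad y>0.$$
It decreases in $y$, while $y\,\ell(y,x)$ increases. It increases with $x$ under inclusion, because the $i$th point of a subset is no earlier than the $i$th point of $x$. Also,
$$\ell(e^{-t}y,x-t)=e^t\ell(y,x),\qquad\ell(y,x^+)=\frac1{y+1}+\ell(y+1,x),\qquad\ell(y,x)\le2\ell(y+1,x).\tag{10}$$

*Proof of Proposition 4.* The letter $C$ denotes constants depending only on $c$. Set
$$c_1=c/2,\qquad C_1=6/c_1,\qquad C_2=18/c_1^2,\qquad\eta=c/16.$$
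The remaining constants are chosen in the following order.

- $C_3\ge1$ is fixed in Step 3, and $A=2C_3$.
- $y_0\in(0,1)$ is fixed in Steps 4 and 5, and $\zeta=\eta y_0/16$.
- $\delta\in(0,y_0/400]$ is fixed in Step 6. We put $\Lambda=\log(1+\delta^{-2})$, $\beta=c^2y_0/(256\Lambda)$, and $\theta=\beta/2$.
- Finally, $m_0\le\delta^2$ is taken small in terms of all of these. "For small $m$" refers to this last choice.

For nonzero histories $v,w$, write
$$a=|v|\wedge|w|,\qquad Y=|v|+|w|,\qquad\ell=\ell(Y,x),$$
$$S=a\max\{1,Y^{-1/2}\},\qquad E=\exp\big(-\eta(a\wedge1)\ell-\theta e^{-\zeta\ell}\big).$$
We prove by induction on $\#x$ that, for all such $v$ and $w$, we have $K_v(x)>0$ and
$$c_1|w|\,\ell(|v|,x)\le\partial_w\log K_v(x)\le|w|\Big(C_1\ell(|v|,x)+\frac{C_2}{|v|}\Big),\tag{A}$$
$$\bar K_v(x)\le C_3\frac{|v|}Ye^{-c_1|w|\ell/2}\,K_{v+w}(x),\tag{B}$$
$$(\bar K_v*\bar K_w)(x)\le A\,\frac S\delta\,E\,K_{v+w}(x),\tag{C}$$
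$$(K_v*K_w)(x)\le5A\Big(1\vee\frac S\delta\Big)^{\beta}E\,K_{v+w}(x).\tag{D}$$
All of these hold for $x=\emptyset$.

Two implications will be used. If $S\le4\delta$, then (B) and (C) imply (D), because $K_v*K_w=\bar K_v+\bar K_w+\bar K_v*\bar K_w$ on nonempty sets and $C_3e^{-c_1a\ell/2}\le AE$. If $S\ge25\delta$, then (D) implies (C), because $\beta\le1/2$.

*Reduction to configurations containing $0$.* Replace $(v,w,x)$ by $(v^t,w^t,x-t)$ for $0\le t\le\min x$. This leaves the values of all the functions $K$ unchanged. Masses are multiplied by $e^{-t}$ and $\ell$ by $e^t$, so (A) and (B) are invariant.

As $t$ increases, $\log S$ decreases at rate at least $1/2$, and $(a\wedge1)\ell$ does not decrease. The term $-\theta e^{-\zeta\ell}$ increases at rate $\theta\zeta\ell e^{-\zeta\ell}\le\beta/2$. Hence the right-hand side of (C) is nonincreasing in $t$, and so is that of (D) while $S\ge\delta$.

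It follows that (C) at $t=\min x$ implies (C) at all earlier $t$. The same argument gives (D) if $S$ stays above $4\delta$. Otherwise, (B) and (C) give (D) at the first time that $S\le4\delta$, and we go back from there.

It is therefore enough to assume the claims for all sets of at most $n$ points, take $x\subset(0,\infty)$ with $\#x=n$, and prove them for $x^+$.

*Step 1: positivity.* Let $y=|v|$ and $L=\ell(y+1,x)$, and put
$$P=\frac{K_\iota(x)}{K_{v+\iota}(x)},\qquad Q=\frac{(\bar K_v*K_\iota)(x)}{K_{v+\iota}(x)}.$$
By (7),
$$R_v(x):=\frac{K_v(x^+)}{K_{v+\iota}(x)}=g(v)-m(P+Q)=G(v)+m(1-P)-mQ.\tag{11}$$
Integrate (A) along $\iota+sv$, $0\le s\le1$, and apply (B) and (C) with $w=\iota$. This gives
$$P\le e^{-c_1yL},\qquad0\le Q\le\frac{2A}\delta(y\wedge1)e^{-\eta(y\wedge1)L}.\tag{12}$$
For $y\le1$ it also gives $1-P\le y(2C_1L+C_2)$. Hence, for small $m$,
$$c_1y+m(1-P)\le R_v(x)\le g(v)\le y+m.\tag{13}$$
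In particular, $K_v(x^+)>0$. Writing $r(y,L)=y+m\min\{1,yL\}$, we also obtain
$$C^{-1}r(y,L)\le R_v(x)\le Cr(y,L).\tag{14}$$
The same bounds hold with $x$ replaced by any of its subsets.

*Step 2: proof of (A).* By homogeneity, take $|w|=1$. Put
$$\sigma=\partial_w\log K_{v+\iota}(x),\qquad Q'=\frac{(\partial_w\bar K_v*K_\iota)(x)}{K_{v+\iota}(x)}.$$
Differentiating (7) gives
$$\partial_w\log K_v(x^+)=\sigma+\frac{\partial_wG(v)+m\sigma P+m(\sigma Q-Q')}{R_v(x)}.\tag{15}$$
By (A), $c_1L\le\sigma\le C_1L+C_2/(y+1)$. By (A) for subsets of $x$ and (10), both $\sigma Q$ and $Q'$ lie between $0$ and $(2C_1L+C_2/y)Q$. This quantity is bounded uniformly in $y$ and $L$, by (12). So $m|\sigma Q-Q'|\le c/2$ for small $m$.

The fraction in (15) is therefore at least $c_1/(y+1)$. With (10), this proves the lower bound in (A).

The same fraction is at most $(2+m\sigma P)/R_v(x)$. For the upper bound in (A), we need this to be at most
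$$\frac{C_1}{y+1}+\frac{C_2}{y(y+1)}.$$
If $y\ge1$, then $m\sigma P\le1$ for small $m$, and $3/(c_1y)\le C_1/(y+1)$. If $y\le1$, then (12) and (13) give $mLP/R_v(x)\le1/(c_1y)$, since $LP/(1-P)\le L/(e^{c_1yL}-1)$ when $L>0$. Thus, for small $m$,
$$\frac{2+m\sigma P}{R_v(x)}\le\frac1y\Big(\frac2{c_1}+\frac{C_1}{c_1}+1\Big)\le\frac{C_2}{2y}.$$
This proves (A).

From now on, let
$$L=\ell(Y+1,x),\qquad R=R_{v+w}(x),\qquad K^+=K_{v+w+\iota}(x).$$
Then $K_{v+w}(x^+)=RK^+$. The symbols $\ell$ and $E$ refer to $x^+$, so $\ell=L+1/(Y+1)$.

*Step 3: proof of (B).* For $y\le Y$, the definition of $r$ gives
$$\frac{r(y,L)}{r(Y,L)}\le\min\Big\{1,\ \frac yY\big(1+(Y-y)L\big)\Big\}.\tag{16}$$
With $y=|v|$, we claim that $R_v(x)/R\le C(y/Y)(1+|w|L)$. There are three cases.

- If $Y\le1$, use (14), (16), and $\ell(y+1,x)\le2L$.
- If $Y\ge1$ and $y\ge1/2$, use (13).
- If $Y\ge1$ and $y<1/2$, use (14) and $\ell(y+1,x)\le(Y+1)L\le4|w|L$.

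By (A), $K_{v+\iota}(x)\le e^{-c_1|w|L}K^+$. Hence
$$\frac{K_v(x^+)}{K_{v+w}(x^+)}\le C\frac yY(1+|w|L)e^{-c_1|w|L}.$$
Since $|w|\ell\le|w|L+1$, this proves (B) with a constant $C_3$ depending only on $c$.

In the remaining steps, we may assume by symmetry that $a=|v|\le b=|w|$.

*Step 4: proof of (D) when $S\ge4\delta$.* Here $a\ge\delta^2\ge m$. Put
$$p=g(v)/R,\qquad q=g(w)/R,\qquad\tau=\frac{a\wedge1}{Y+1}.$$
We have $c_1Y\le R\le2Y$ and $R\ge G(v+w)-2mA/\delta$. Also $(b\wedge1)/Y\ge1/(2(Y+1))$. So (9) gives, for small $m$,
$$p+q\le1-\frac{c(a\wedge1)(b\wedge1)}{2R}\le1-\frac{c\tau}8,\qquad p\le\frac{4a}{cY}.\tag{17}$$
By (13) for subsets of $x$,
$$(K_v*K_w)(x^+)\le g(v)(K_{v+\iota}*K_w)(x)+g(w)(K_v*K_{w+\iota})(x).$$
Apply (D) to the two terms on the right. Their values of $S$ are $a'=(a+1)\wedge b$ and $a$, and their values of $E$ are at most $e^{\eta\tau}E$. It thus suffices to show that
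$$\Sigma:=p\Big(\frac{\delta\vee a'}S\Big)^\beta+q\Big(\frac{\delta\vee a}S\Big)^\beta\le1-\eta\tau.$$

Suppose that $Y\le y_0$. The two ratios are at most $\frac14+(b/a)\sqrt Y$ and $\frac14+\sqrt Y$. Using $s^\beta\le1-\beta+\beta s$ and (17), we get
$$\Sigma\le(1-\beta)\Big(1-\frac{c\tau}8\Big)+\beta\Big(\frac14+\Big(\frac4c+1\Big)\sqrt{y_0}\Big).$$
This is at most $1-c\tau/8$ provided that $(4/c+1)\sqrt{y_0}\le1/4$.

Suppose that $Y\ge y_0$. The two ratios are at most $1+1/a$ and $1$. We have $\beta\log(1+1/a)\le\beta\Lambda\le1$ and $a\log(1+1/a)\le\Lambda(a\wedge1)$. Hence
$$\Sigma\le p+q+2p\beta\log(1+1/a)\le1-\frac{c\tau}8+\frac{16\beta\Lambda\tau}{cy_0}=1-\eta\tau.$$

*Step 5: proof of (C) when $Y\le y_0$.* Now put $p=\max_{\xi\subseteq x}R_v(\xi)/R$, and define $q$ similarly with $w$. Then
$$\frac{(\bar K_v*\bar K_w)(x^+)}{K_{v+w}(x^+)}\le p\,\frac{(K_{v+\iota}*\bar K_w)(x)}{K^+}+q\,\frac{(\bar K_v*K_{w+\iota})(x)}{K^+}.\tag{18}$$
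By (14), (16), and the monotonicity of $\ell$, we have $q\le C$ and
$$p\le C\min\Big\{1,\frac aY(1+bL)\Big\}\le C\frac aYe^{\eta(b-a)L}.$$
For the last inequality, consider $a\ge b/2$ and $a<b/2$ separately.

By (B) and (C), the two fractions on the right of (18) are at most $(2Ab/\delta)e^{-\eta bL}$ and $(2Aa/\delta)e^{-\eta aL}$. So (18) is at most $C(Aa/\delta)e^{-\eta aL}$. On the other hand,
$$A\frac S\delta E\ge e^{-2}y_0^{-1/2}\,\frac{Aa}\delta e^{-\eta aL}.$$
This proves (C) once $y_0$ is small enough in terms of $c$.

*Step 6: proof of (C) when $Y\ge y_0$ and $S\le25\delta$.* Here $a\le y_0/16$, so $b\ge y_0/2$ and $\eta a\le\zeta$. Put
$$W=A\frac S\delta E,\qquad q=\frac{g(w)}R,\qquad\omega=\frac{\theta\zeta e^{-\zeta L}}{4(Y+1)}.$$
The left-hand side of (18) is at most $T_1+T_2+T_3$, where
$$T_1=q\frac{(\bar K_v*\bar K_{w+\iota})(x)}{K^+},\qquad T_2=q\frac{\bar K_v(x)}{K^+},\qquad T_3=\frac1{RK^+}\sum_{\xi\subseteq x}K_v(\xi^+)K_w(x\setminus\xi).$$

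By (8), (11), and (12), $R\ge g(w)+ca-(3mA/\delta)e^{-\zeta L}$. Since $c_1Y\le R\le Y+1$, for small $m$ we have
$$q\le\exp\Big(-\frac{ca}{Y+1}+\omega\Big).$$
Apply (C) to $T_1$. Its value of $S$ is $a\le S$. Its value of $E$ is at most $E\exp(\eta a/(Y+1)-2\omega)$, because $\theta(e^{-\zeta L}-e^{-\zeta\ell})\ge2\omega$. Therefore
$$T_1\le e^{-\omega}W\le(1-\omega/2)W.$$

By (B), $T_2\le2C_3ae^{-c_1L/2}/(Y+1)$.

For $T_3$, the bound (14) and the lower bound in (A) give
$$K_v(\xi^+)\le Ca\big(1+m\ell(a+1,\xi)\big)K_{v+\iota}(\xi)\le CaK_{v+(1+m)\iota}(\xi).$$
Apply (D) to the pair $v+(1+m)\iota$, $w$. Its smaller mass lies in $[y_0/2,3]$, its sensitivity is at least $L/2$, and $(3/\delta)^\beta\le e$. Thus
$$(K_{v+(1+m)\iota}*K_w)(x)\le5eA\,e^{-4\zeta L}K_{v+w+(1+m)\iota}(x).$$
By (A), the last factor is at most $e^{m(C_1L+C_2)}K^+$, which is at most $2e^{2\zeta L}K^+$ for small $m$. Altogether,
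$$T_2+T_3\le\frac C{y_0}\cdot\frac{Aae^{-2\zeta L}}{Y+1},\qquad\text{whereas}\qquad\frac{\omega W}2\ge\frac{\theta\zeta}{8e^2\delta}\cdot\frac{Aae^{-2\zeta L}}{Y+1}.$$
Since $\theta/\delta\to\infty$ as $\delta\to0$, we can choose $\delta$ so that $T_2+T_3\le\omega W/2$. Then $T_1+T_2+T_3\le W$.

Steps 5 and 6 give (C) for $S\le25\delta$, and Step 4 gives (D) for $S\ge4\delta$. The two implications noted above supply the remaining cases, which completes the induction. ∎

### 4.3. Proof of Theorem 1

By Propositions 1 and 3, it suffices to apply Proposition 4 to the function (6). Multiplying $g$ by a constant $z>0$ multiplies $K_v(x)$ by $z^{\#x}$, so any fixed upper constant in (8) will do.

We use the following elementary fact. If a function $H$ of histories and its first two derivatives in directions of unit mass are bounded in absolute value by $\gamma$, then
$$|H(v+w)-H(v)-H(w)+H(0)|\le4\gamma(|v|\wedge1)(|w|\wedge1).$$
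Hence (8) and (9) persist, with slightly worse constants, when such a function with small $\gamma$ is added to $g$.

*Case (a).* Here $\psi=\psi_0$, and $g$ depends only on $y=|v|$. Put $f(y)=\psi(y)/y=\int_0^1\psi'(sy)\,ds$. This function is concave, with $0<\psi'(0)\le f\le\alpha<1$. Its derivative is bounded, and for some $c'>0$,
$$f'(y)=y^{-2}\int_0^ys\psi''(s)\,ds\ge\frac{c'}{(1+y)^2},\qquad yf'(y)\le\alpha.$$
A change of variable gives $\Theta(y)=\int_y^{y+1}f(s)\,ds$. Thus
$$g(y)=yu(y)+\mu e^{-\Theta(y)},\qquad u=fe^{-\Theta}.$$
The term $\mu e^{-\Theta}$ and its first two derivatives are $O(\mu)$, uniformly in $y$. So it remains to check (8) and (9) for $yu(y)$.

By concavity, $0\le\Theta'(y)=f(y+1)-f(y)\le f'(y)$. Hence
$$(1-\alpha)e^{-\alpha}f'\le u'\le f'.$$
The derivative $u+yu'$ is therefore bounded above and bounded away from zero, which gives (8). For $a\le b$, and some $c''>0$,
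$$(a+b)u(a+b)-au(a)-bu(b)\ge a\,[u(a+b)-u(a)]\ge\frac{c''ab}{(1+a)(1+a+b)}\ge\frac{c''}6(a\wedge1)(b\wedge1).$$
This gives (9). Since $m\le\mu$, Proposition 4 applies for small $\mu$.

*Case (b).* Let $\alpha_0=\psi_0'(\infty)$, which is finite. Condition (1) holds for small $\varepsilon$. Put
$$D(v)=\int_0^\infty\!\!\int_0^1\big[\alpha_0-\psi_0'(v(s)+uh(s))\big]\,h(s)\,du\,ds,$$
so that $\Theta=\varepsilon(\alpha_0\int h-D)$. Up to a constant factor, $g$ equals
$$\frac\mu\varepsilon+\psi_0(v(0))+H(v),\qquad H(v)=\Big(\frac\mu\varepsilon+\psi_0(v(0))\Big)\big(e^{\varepsilon D(v)}-1\big).$$
The function $\psi_0(v(0))$ satisfies (8) and (9) with some positive constants. This follows from (2) and
$$\psi_0(a+b)-\psi_0(a)-\psi_0(b)=\int_0^a\!\!\int_0^b\psi_0''(s+t)\,ds\,dt.$$

For $i=1,2$, the $i$th derivative of $-D$ in directions $w_1,\dots,w_i$ is
$$\int_0^\infty\big[\psi_0^{(i)}(v(s)+h(s))-\psi_0^{(i)}(v(s))\big]\,w_1(s)\cdots w_i(s)\,ds.$$
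Both $\alpha_0-\psi_0'(y)$ and $\psi_0''(y)$ are $O((1+y)^{1-p})$. So $D$ and its first two derivatives in unit directions are bounded by a multiple of
$$\int_0^\infty(1+c_h|v|e^{-s})^{1-p}e^{-s}\,ds=O\Big(\frac1{1+|v|}\Big).$$
For $\mu\le\varepsilon\le1$, it follows that $H$ and its first two derivatives are $O(\varepsilon)$, uniformly in $v$. The rescaled $g$ is $O(\mu/\varepsilon)$ at $v=0$. Proposition 4 therefore applies when $\varepsilon_0$ is small. ∎

## 5. Processes without a cluster representation

We first pass from the stationary process to the process started empty. The device of conditioning on a long empty interval is used in the same way for Cox processes in [11].

**Lemma 2.** *If $X$ is infinitely divisible, then so is $X^0\cap[0,T]$ for every $T$.*

*Proof.* Conditioning on $X\cap[-s,0)=\emptyset$ deletes the configurations that meet $[-s,0)$ from the underlying Poisson process. It therefore preserves infinite divisibility.

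Let $Y^-$ be the field generated by the events before $-s$. The conditioning reweights the law of these events in proportion to $\exp(-\int_{-s}^0\psi(Y^-))$. This weight is at most $1$, and by Jensen's inequality its mean is bounded away from zero uniformly in $s$. So the conditional mean of $\int_0^\infty Y^-(t)\,dt$ is $O(e^{-s})$.

In the Poisson embedding, the first discrepancy after time $0$ between the conditioned process and $X^0$ occurs at rate at most $\alpha Y^-(t)$. The conditioned process on $[0,T]$ thus converges to $X^0\cap[0,T]$ in total variation. ∎

**Theorem 2.** *Fix $h$ and a nondecreasing $\psi$ satisfying (1) and (2). The stationary process with rate function $\mu+\psi$ is not infinitely divisible, and hence is not a Poisson cluster process, in each of the following cases.*

(a) *$\psi$ is convex and $C^2$ with $\psi''(0)>0$, and $\mu$ is sufficiently large.*

(b) *$\psi$ is concave and not linear, and $\mu$ is sufficiently small.*

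*Proof.* Suppose that $X$ is infinitely divisible, and apply Lemma 2.

(a) The inequality $k_T(\{s,s+u\})\ge0$ gives, as $T\to\infty$,
$$\mu+\psi(h(u))\ge\mu e^{I(u)}\quad\text{for almost every }u>0,$$
where
$$I(u)=\int_0^\infty\big[\psi(h(t)+h(t+u))-\psi(h(t))-\psi(h(t+u))\big]\,dt>0.$$
Hence $\mu\le\operatorname{ess\,inf}_u\psi(h(u))/(e^{I(u)}-1)<\infty$.

(b) Rescale $h$ and the argument of $\psi$ so that $\int h=1$. Let $a=\lim_{y\to\infty}\psi(y)/y\in[0,1)$, and put $z_c=e^{a-1}/a\in(1,\infty]$.

The count $N=\#(X^0\cap[0,T])$ is compound Poisson, and $\mathrm P(N=0)=e^{-\mu T}$. Therefore
$$p_T(z)=\mu+T^{-1}\log\mathrm Ez^N$$
is a power series with nonnegative coefficients, and $p_T(1)=\mu$. For $1<z_1<z_2$, Hölder's inequality gives
$$p_T(z_1)\le\mu^{1-s}p_T(z_2)^s,\qquad s=\frac{\log z_1}{\log z_2}.\tag{19}$$

For $a'\in(a,1)$ we have $\psi(y)\le C+a'y$ for some $C$. So for $\mu\le1$, the process is dominated by a linear Hawkes process with baseline $1+C$ and branching ratio $a'$. The generating function of the cluster size of this linear process is finite at $e^{a'-1}/a'$ (see [2]). Thus, for every $z_2<z_c$, $p_T(z_2)$ is bounded uniformly in $T$ and $\mu\le1$. By (19), it suffices to find $z_1\in(1,z_c)$ such that $\liminf_Tp_T(z_1)$ is bounded below by a positive constant independent of $\mu$.

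Concavity gives $\psi(y)\ge\psi_*(y):=ay+\gamma(y\wedge1)$ for some $\gamma>0$. By monotone coupling, replacing $\psi$ by $\psi_*$ only decreases $p_T(z)$ for $z\ge1$. Change measure to the linear Hawkes process with intensity $\lambda=1+\rho Y$, where $0\le\rho<1$, and use Jensen's inequality. For the linear process started empty, this gives
$$p_T(z)\ge\frac1T\int_0^T\mathrm E\Big[\lambda\log\frac{z(\mu+\psi_*(Y))}{\lambda}+\lambda-\psi_*(Y)\Big]\,dt.$$
We take $\rho=0$ if $a=0$, so that the integrand is always a continuous function of $Y$ with at most linear growth. Let $T\to\infty$ and then drop $\mu$. With $Y$ now the stationary field of the linear process,
$$\liminf_Tp_T(z)\ge\Gamma(z,\rho):=\mathrm E\Big[\lambda\log\frac{z\psi_*(Y)}\lambda+\lambda-\psi_*(Y)\Big].$$
The negative part of $\log Y$ has an integrable bound independent of $\rho$, by (2) and the contribution of the most recent immigrant. If $a=0$, then $\Gamma(z,0)>0$ for large $z$, and we are done.

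Suppose that $a>0$. Under the monotone coupling, $Y\uparrow\infty$ almost surely as $\rho\uparrow1$. To see this, consider a critical cluster started at $-t$. By Kolmogorov's estimate [1, Chapter I], it survives $n$ generations with probability asymptotic to $2/n$. Along a surviving line, the delays are independent with density $h$. Take $n$ to be a large multiple of $t$. By (2) and the law of large numbers, the line then meets $[-1,0)$ with probability bounded away from zero. Since $\int^\infty dt/t=\infty$, infinitely many critical clusters meet $[-1,0)$.

Put $u=\psi_*(Y)/(a\lambda)-1$. Then
$$\Gamma(z_c,\rho)=\mathrm E\big[\lambda(\log(1+u)-au)\big],\qquad\lambda u=(1-\rho)Y-1+\frac\gamma a(Y\wedge1).$$
Since $\mathrm EY=1/(1-\rho)$, as $\rho\uparrow1$ we have $\mathrm E[\lambda u]\to\gamma/a$ and
$$\mathrm E[\lambda u^2]\le\frac{2(1-\rho)}\rho+C\,\mathrm E\lambda^{-1}\longrightarrow0.$$
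For $u\ge-1/2$, use $\log(1+u)\ge u-u^2$. If $u<-1/2$, then $Y<1$ and $\lambda(\log(1+u)-u)\ge2\log(Y/2)$, so this event contributes a vanishing error by dominated convergence. Hence
$$\liminf_{\rho\uparrow1}\Gamma(z_c,\rho)\ge(1-a)\gamma/a>0.$$
Fix $\rho$ with $\Gamma(z_c,\rho)>0$, and take $z_1$ slightly below $z_c$. ∎

The last result is a converse to the Hawkes–Oakes theorem. It assumes neither monotonicity nor (2).

**Theorem 3.** *Let $\varphi\colon[0,\infty)\to(0,\infty)$ be Lipschitz. If the stationary Hawkes process is infinitely divisible for every nonnegative, compactly supported step kernel satisfying (1), then $\varphi$ is affine.*

*Proof.* Fix $a,b>0$ and put $\Delta=\psi(a+b)-\psi(a)-\psi(b)$. Take
$$h=a\mathbf 1_{(1,1+\varepsilon]}+b\mathbf 1_{(3,3+\varepsilon]},$$
with $\varepsilon<1/4$ small enough for (1). Conditional on having no event in $[-4,0)$, the process after time $0$ is distributed as $X^0$. Hence $k_T\ge0$ almost everywhere.

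Let $0<\eta<\varepsilon/3$ and $T=3+3\eta$. Choose $s\in(0,\eta)$, $t\in(2,2+\eta)$, and $u\in(3+\eta,T)$. Then $h(t-s)=0$, and before time $T$ the fields of $s$ and $t$ overlap on an interval of length $l\in(2\eta,3\eta)$. With $M=j_T(\{s\})j_T(\{t\})>0$, formula (3) gives
$$k_T(\{s,t\})=M(e^{-l\Delta}-1),\qquad k_T(\{s,t,u\})=M\big(e^{-l\Delta}\psi(a+b)-\psi(a)-\psi(b)\big).$$
The first identity forces $\Delta\le0$. The second forces $\Delta\ge0$ on letting $\eta\to0$. So $\psi$ is additive and continuous, and hence linear. ∎

## 6. Extensions and open problems

For the convex processes of Theorem 1, a cluster representation exists at small baselines and fails at large ones. We do not know whether a single threshold separates the two regimes, and our constants are far from optimal. Theorem 2(b) also leaves open whether a concave, asymptotically linear rate function can have a cluster representation at a larger baseline.

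Our proof uses both sides of (2), and so does not cover power-law kernels. For such kernels, an old event and a recent event have comparable influence on the distant future. A proof would then seem to need cancellations in (7) that we have been able to ignore.

Finally, Algorithm 1 evaluates the full Ursell function at each event. A direct probabilistic construction of the clusters, comparable to the branching construction in the linear case, would be valuable both for simulation and for understanding the representation.

## References

[1] Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer, Berlin.

[2] Bordenave, C. and Torrisi, G. L. (2007). Large deviations of Poisson cluster processes. *Stoch. Models* **23**, 593–625.

[3] Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* **24**, 1563–1588.

[4] Costa, M., Graham, C., Marsalle, L. and Tran, V. C. (2020). Renewal in Hawkes processes with self-excitation and inhibition. *Adv. Appl. Prob.* **52**, 879–915.

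[5] Daley, D. J. and Vere-Jones, D. (2003, 2008). *An Introduction to the Theory of Point Processes*, Vols I and II, 2nd edn. Springer, New York.

[6] Graham, C. (2021). Regenerative properties of the linear Hawkes process with unbounded memory. *Ann. Appl. Probab.* **31**, 2844–2863.

[7] Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* **58**, 83–90.

[8] Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Prob.* **11**, 493–503.

[9] Hernández Ruíz, L. I. and Yano, K. (2023). A cluster representation of the renewal Hawkes process. arXiv:2304.06288.

[10] Møller, J. and Rasmussen, J. G. (2005). Perfect simulation of Hawkes processes. *Adv. Appl. Prob.* **37**, 629–646.

[11] Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

[12] Phi, T. C., Löcherbach, E. and Reynaud-Bouret, P. (2021). Kalikow decomposition for counting processes with stochastic intensity and application to simulation algorithms. arXiv:2104.00495.

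[13] Raad, M. B. (2019). Renewal time points for Hawkes processes. arXiv:1906.02036.

[14] Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results*. Benjamin, New York.

[15] Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, New York.
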